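# COVARIANCE MISMATCH ALONE CANNOT HIDE THE TARGET BAYES RULE: SHARP MINIMAX RATES FOR EEG TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transferring an EEG classifier without target labels requires some prediction about the target domain. For Gaussian event-related potential (ERP) features, Anonymous (2026) bounds the excess risk by a multiple of $D/n+D/N+\rho^2$. Here $n$ and $N$ count source and target trials, $D$ is the dimension plus a confidence term, and $\rho$ is the error of a covariance prediction, which must be small. We ask which of these terms are necessary. Only $D/N$ is: a learner with the same order of computational cost attains it for every $\rho$. This is one case of a sharp rate that also covers weak signals, non-Gaussian features and target supervision. With signal strength $\gamma$, fourth-cumulant error $\eta$ and $k$ target labels, the minimax excess risk has order

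$$\min\left\{\gamma,\ \frac{D}{k\gamma},\ \frac{\rho^2+D/n+D/N}{\gamma^3},\ \frac{\eta^2+D/N}{\gamma^7}\right\},$$

once the source sample is large enough to orient the labels. The lower bound covers all bounded $\gamma$ when $\eta=0$, and $\gamma\le1/5$ otherwise. The infinite-sample limit gives the order of the risk that attribution ambiguity still causes after sign reversal is excluded. A learner can adapt to $\rho$ or to $\eta$ at no cost in rate, but not to both.

## 1 INTRODUCTION

Unsupervised domain adaptation (UDA) needs information that ties the unlabeled target distribution to the labels. Anonymous (2026), called the *source paper* below, shows that such information can be missing in an additive EEG model even when every cross-domain operator is known. Activity can be attributed to latent components in two observationally equivalent ways that have opposite target Bayes rules.

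Theorem 2 of that paper restores learnability for Gaussian ERP features by supplying two aids. An aligned reference vector fixes the sign of the class contrast, and a prediction of the within-class covariance reveals its direction. Put $t=\log(16/\alpha)$ and $D=d+t$. If $n,N\ge C_0D$ and the covariance error $\rho_{\rm bg}$ is below a fixed threshold, then with probability at least $1-\alpha$ the excess risk is at most

$$C_1\left(D/n+D/N+\rho_{\rm bg}^2\right).\tag{1}$$

This guarantee does not tend to zero unless the covariance is predicted exactly. It has no matching lower bound, and its constants deteriorate as the signal weakens. Appendix A.8.5 of the source paper observes that fourth cumulants identify the contrast in the population, but gives no finite-sample rate. This leaves a question: *what does an inaccurate covariance prediction cost the best learner?*

We answer it up to constants, in a class that contains the Gaussian one. With unlimited data, ambiguity survives only when the covariance prediction and the Gaussian fourth-cumulant identity both fail (Section 3). A lower bound extends this conclusion to finite samples and to any number of target labels (Section 4). A learner that combines moments of orders one, two and four attains the bound (Section 5). Under the source paper's assumptions, it replaces (1) by $C_1D/N$ and needs no condition on $\rho_{\rm bg}$. Appendix A contains the proofs.

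## 2 RELATED WORK

The closest result is (1). We keep its feature setting, nominal maps, covariance-subtraction estimator and use of a reference for orientation. Our lower bound extends the source paper's two-model Bayes-conflict argument to exponentially many models.

For two Gaussians with known covariance, Wu & Zhou (2021) study optimal estimation without labels, and Ţifrea et al. (2023) obtain semi-supervised minimax rates. The terms $d/(k\gamma)$ and $d/(N\gamma^3)$ come from that setting.

For unknown covariance, Cai et al. (2019) analyze EM under separation and initialization conditions, and Davis et al. (2021) treat clustering at large separation. Radojičić et al. (2021) give the fixed-dimensional asymptotics of kurtosis-based discriminants. Separation-dependent rates for mixture parameters appear in arXiv:2612.46005. Bui (2026) proves that a two-point mixing measure has minimax Wasserstein rate $(d/N)^{1/8}$, using a computationally unrestricted estimator. That result already exhibits the scale $N\gamma^8\asymp d$.

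These mixture results treat the covariance as either known or unknown. Our contribution is the sharp classification rate when the covariance prediction is both biased and estimated and the features may be non-Gaussian. We also determine which of the two errors a learner can adapt to.

Several tools are borrowed. Our fourth-order statistic is a clipped form of one FastICA step (Hyvärinen & Oja, 1997). Arora et al. (2012) use fourth cumulants to cancel unknown Gaussian noise, and Ray et al. (2016) combine moment methods with a side-information vector. The selection step follows Lepski (1990). Heintz et al. (2023) also use the marginal covariance in Fisher's rule. The compensated Gaussian family of Section 3 appears in Davis et al. (2021) and Bui (2026), and in scalar form in Wu & Yang (2020).

## 3 MOMENT-PREDICTION ERRORS AND RESIDUAL ATTRIBUTION AMBIGUITY

**Problem setup.** Each trial has a feature vector in $\mathbb R^d$, $d\ge2$, and a label $Y$ that is uniform on $\{\pm1\}$ in both domains. In the source, let $\delta_S$ be the difference of the class means and $\Sigma_S$ the average of the class covariances. Write the class means of the target feature $U$ as $\mu\pm\gamma v$, with $\|v\|=1$, and its average class covariance as $\Sigma$. Then

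$$K:=\operatorname{Cov}(U)=\Sigma+\gamma^2vv^\top .$$

Let $r(x)=\mathbb E[Y\mid U=x]$. Under a model $W$, the excess risk of a classifier over the best measurable function of the features is

$$\ell_W(f)=\mathbb E\big[|r(U)|\,\mathbf 1\{f(U)r(U)<0\}\big].\tag{2}$$

This is the loss bounded in (1).

The learner receives $n$ labeled source trials and $N$ target trials, all independent. The first $k$ target trials are labeled, where $0\le k\le N$, so UDA is the case $k=0$. The learner also receives two $d\times d$ matrices $A_{\rm sig}$ and $A_{\rm bg}$.

Fix $\Lambda\ge7$ and $\kappa\in(0,1)$. Throughout, $c,C>0$ and the constants in $\asymp$ depend only on $\Lambda$ and $\kappa$. Matrix norms are operator norms.

### 3.1 The Model Class

**Assumption 1.**

- *(a) Scale.* The eigenvalues of $\Sigma_S$ and $\Sigma$ lie in $[1/\Lambda,\Lambda]$, $0<\gamma\le\Lambda$, and $\|A_{\rm sig}\|\le\Lambda$. In each domain and class, every two-dimensional orthogonal projection of the centered feature has density at most $\Lambda e^{-\|x\|^2/(2\Lambda)}$.
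- *(b) Optimality of Fisher's rule.* With $s(x)=\gamma v^\top\Sigma^{-1}(x-\mu)$, we have $r(x)=\lambda(x)s(x)$ for some $0\le\lambda(x)\le\Lambda$.
- *(c) Orientation.* The reference $b=A_{\rm sig}\delta_S$ satisfies $b^\top v\ge\max\{\beta,\kappa\|b\|\}$, where $\beta\in(0,1]$.

Call a model *Gaussian* if, in each domain, both classes are Gaussian with a common covariance. For such models, the density bound follows from the eigenvalue bounds, and (b) holds because $r=\tanh s$.

Define the two moment-prediction errors

$$\rho_{\rm bg}=\big\|\Sigma^{-1/2}(\Sigma-A_{\rm bg}\Sigma_SA_{\rm bg}^\top)\Sigma^{-1/2}\big\|,\qquad
\eta_{\rm bg}=\sup_{\|q\|=1}\big|\operatorname{cum}_4(q^\top U)+2\gamma^4(q^\top v)^4\big|.$$

The first is the source paper's. The second vanishes in Gaussian models. If the background $U-\mu-Y\gamma v$ is independent of $Y$, then $\eta_{\rm bg}$ is its largest absolute directional fourth cumulant.

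For $\rho,\eta\in[0,\infty]$, let $\mathfrak M(\gamma,\beta,\rho,\eta)$ consist of the models, together with their two maps, that satisfy Assumption 1, $\rho_{\rm bg}\le\rho$ and $\eta_{\rm bg}\le\eta$. With $D/0=\infty$, set

$$\mathcal E=\min\left\{\gamma,\ \frac{D}{k\gamma},\ \frac{\rho^2+D/n+D/N}{\gamma^3},\ \frac{\eta^2+D/N}{\gamma^7}\right\}.\tag{3}$$

**Additive realization.** All these models lie in the source paper's additive class, with one fixed pair of operators. Take identity lead fields and component operators $I$ and $2I$. Couple the source feature $U_S$ and $U$ through their common label, and put $J_1=2U_S-U$ and $J_2=U-U_S$. Then $J_1+J_2=U_S$ and $J_1+2J_2=U$. Our lower bounds therefore apply to learners that know the component operators.

### 3.2 Residual Ambiguity under Oracle Information

The *Oracle information* consists of the source joint law, the target marginal, the class prior, the component operators and the two maps. Assumption 1(c) excludes the sign reversal used in the source paper. The following result measures the ambiguity that remains.

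**Proposition 1 (Residual Oracle risk).** *Let $\gamma\le1/5$.*

*(a) Over learners with Oracle information,*

$$\inf_{\hat f}\ \sup_{W\in\mathfrak M(\gamma,\beta,\rho,\eta)}\mathbb E\,\ell_W(\hat f)\asymp\min\{\gamma,\ \rho^2/\gamma^3,\ \eta^2/\gamma^7\}.$$

*(b) There are two models satisfying Assumption 1 with identical Oracle information, one Gaussian and one with $\rho_{\rm bg}=0$, such that every learner using only this information has expected excess risk at least $c\gamma$ under one of them.*

By (a), the target rule is learnable when either error is known to vanish. By (b), knowing only that one of the two vanishes is not enough.

**Construction.** Take $A_{\rm sig}=A_{\rm bg}=I$. Call a unit vector $v$ *admissible* if $v^\top e_1\ge\max\{\kappa,\sqrt3/2\}$, and write $\Sigma(v)=I-\gamma^2vv^\top$. We use three target laws, the last two only for $\gamma\le1/5$.

- The *isotropic* target $\mathsf I_v$ has classes $\mathcal N(\pm\gamma v,I)$.
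- The *compensated* target $\mathsf C_v$ has classes $\mathcal N(\pm\gamma v,\Sigma(v))$. Its marginal covariance is $I$ for every $v$.
- The *relabeled* target $\mathsf R_v$ has the marginal density $p$ of $\mathsf C_{e_1}$, and its regression function $r_v$ is defined by

$$r_v(x)p(x)=c_v\,\gamma\,\psi(v^\top x)\,\mathbf 1\{|e_v^\top x|\le1\}\,\phi(x).\tag{4}$$

Here $\phi$ is the density of $Z\sim\mathcal N(0,I)$, and

$$\psi(z)=z(1-|z|/2)_+,\qquad e_v=e_1-(v^\top e_1)v,\qquad c_v^{-1}=\mathbb E[Z_1\psi(Z_1)]\;\mathbb P(|e_v^\top Z|\le1).$$

The source classes are $\mathcal N(\pm\beta e_1,\Sigma_S)$. With $\mathsf I_v$ we take $\Sigma_S=I$. With the other targets we take either the *tracking* source $\Sigma_S=\Sigma(v)$ or the *frozen* source $\Sigma_S=\Sigma(e_1)$.

A frozen source hides $v$ from the source data at the price of a covariance error. A relabeled target hides $v$ from the unlabeled target data at the price of a fourth-cumulant error.

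## 4 BAYES CONFLICT AND A SHARP EXCESS-RISK LOWER BOUND

Rotating $v$ changes the optimal decision by a comparable amount in all three families. The families differ in how much of the rotation the data reveal.

**Lemma 1 (Bayes conflict).** *For admissible directions, all the models above satisfy Assumption 1. If $W,W'$ are two of them, with directions $v,v'$, then every classifier satisfies*

$$\ell_W(f)+\ell_{W'}(f)\ge c\gamma\|v-v'\|^2 .$$

**Lemma 2 (Information in one trial).** *Let $v$ be admissible and $\Delta=\|v-e_1\|$. The following table gives upper bounds. Each Kullback–Leibler (KL) divergence is from the law with direction $v$ to the law of the same family with direction $e_1$.*

| Family | KL, labeled trial | KL, unlabeled trial | Prediction error |
|---|---|---|---|
| $\mathsf I_v$ | $C\gamma^2\Delta^2$ | $C\gamma^4\Delta^2$ | $\rho_{\rm bg}=\eta_{\rm bg}=0$ |
| $\mathsf C_v$ | $C\gamma^2\Delta^2$ | $C\gamma^8\Delta^2$ | $\eta_{\rm bg}=0$ |
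| $\mathsf R_v$ | $C\gamma^2\Delta^2$ | $0$ | $\eta_{\rm bg}\le8\gamma^4\Delta$ |
| Tracking source | $C\gamma^4\Delta^2$ | not used | $\rho_{\rm bg}=0$ |
| Frozen source | $0$ | not used | $\rho_{\rm bg}\le2\gamma^2\Delta$ |

**Theorem 1 (Minimax lower bound).** *Let $\alpha\le1/4$ and $0<\gamma\le\Lambda$, and suppose that $\eta=0$ or $\gamma\le1/5$. For every possibly randomized learner and all $n,N\ge1$, $0\le k\le N$, some $W\in\mathfrak M(\gamma,\beta,\rho,\eta)$ satisfies*

$$\mathbb P_W\big(\ell_W(\hat f)\ge c\,\mathcal E\big)>\alpha .$$

*If $\eta=0$, the model can be taken Gaussian. If $k=0$ and $n\beta^2<\frac18\log(1/\alpha)$, the conclusion holds with $\gamma$ in place of $\mathcal E$.*

The last statement is the cost of learning the orientation. It does not grow with the dimension.

## 5 A MATCHING FINITE-SAMPLE GUARANTEE

The learner estimates the line through $v$ in three ways and then chooses among the estimates. It is given $\alpha$, the fixed constants and *one* of $\rho,\eta$. It does not know the other error, $\gamma$ or $\beta$.

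For unit vectors, let $\operatorname{dist}(u,u')=\|uu^\top-u'u'^\top\|$. This is the sine of the angle between their lines, and it satisfies the triangle inequality.

**Empirical moments.** Split the source sample into halves. The first gives $\hat b=A_{\rm sig}\hat\delta_S$ and the average $\hat\Sigma_S$ of the two empirical class covariances. The second gives an independent estimate $\hat b'$ of $b$ in the same way. Let $\hat\mu$ and $\hat K$ be the empirical target mean and covariance.

**Three directions.** For $j\in\{1,2,4\}$, compute a unit vector $\hat v_j$ and an amplitude $a_j\ge0$.

- *Order one.* Put $a_1\hat v_1=k^{-1}\sum_{i\le k}Y_i(U_i-\hat\mu)$, with $a_1=0$ if $k=0$.
- *Order two.* Let $\hat v_2$ be a top eigenvector of $\hat M=\hat K-A_{\rm bg}\hat\Sigma_SA_{\rm bg}^\top$, and let $a_2$ be the positive part of its eigenvalue. This is the source paper's direction.
- *Order four.* Let $J=\lfloor N/4\rfloor$, $V_i=U_{4i-3}-U_{4i-2}$ and $V_i'=U_{4i-1}-U_{4i}$. With $[\cdot]_L$ denoting clipping to $[-L,L]$ and $L=\sqrt{J/D}$, put

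$$w_i(u)=\tfrac14(u^\top V_i)\big\{3(u^\top V_i')^2-(u^\top V_i)^2\big\},\qquad \hat g(u)=\frac1J\sum_{i=1}^J[w_i(u)]_L\,V_i .$$

Let $a_4\hat v_4$ be the longest of the vectors $\hat g(u)$, $u\in\mathcal U$. The *fast* learner uses $\mathcal U=\{\hat b/\|\hat b\|\}$. The *net* learner uses a fixed $1/2$-net of the unit sphere with at most $5^d$ points.

**Selection.** For a sufficiently large constant $C_\star$, define

$$\epsilon_1=C_\star\sqrt{D/k},\qquad \epsilon_2=C_\star\big(\rho+\sqrt{D/n}+\sqrt{D/N}\big),\qquad \epsilon_4=C_\star\big(\eta+\sqrt{D/N}\big),$$

except that $\epsilon_2=\infty$ if $\rho+\sqrt{D/n}>1$. The learner can compute two of the three radii $\tau_j=\min\{1,\epsilon_j/a_j\}$. Let $i_\star$ index the smaller of these two, and let $j_\star$ index the radius it cannot compute. Set

$$\tilde v=\begin{cases}\hat v_{j_\star},&\operatorname{dist}(\hat v_{j_\star},\hat v_{i_\star})\le2\tau_{i_\star},\\ \hat v_{i_\star},&\text{otherwise.}\end{cases}$$

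**Classifier.** Put $\hat v=\operatorname{sign}(\tilde v^\top\hat b')\,\tilde v$ and

$$\hat f(x)=\operatorname{sign}\big[\hat v^\top\hat K^{-1}(x-\hat\mu)\big].$$

Ties are broken by a fixed measurable rule, and the zero vector is assigned direction $e_1$. The learner outputs $+1$ if $N<4$, if a source half misses a class, or if $\hat K$ is singular.

**Theorem 2 (Adaptive finite-sample guarantee).** *There are constants $C_\star,C_0,C_1$, depending only on $\Lambda$ and $\kappa$, with the following property. Let $\alpha\in(0,1)$ and $W\in\mathfrak M(\gamma,\beta,\rho,\eta)$. Suppose that $n\beta^2\ge C_0D$ for the fast learner, or $n\beta^2\ge C_0t$ for the net learner. Then, for all $N$ and $k$, with probability at least $1-\alpha$,*

$$\ell_W(\hat f)\le C_1\,\mathcal E .$$

Theorems 1 and 2 match without logarithmic factors, including in the confidence level. The fast learner's fourth-order step takes only $O(Nd)$ operations.

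For comparison with (1), recall Assumption 2 of the source paper. It bounds the covariance spectra and $\|A_{\rm sig}\|$, and keeps $\gamma$ between fixed positive constants. It also provides a vector $b_\star$ with $\|b_\star\|\ge b_0$ and $b_\star^\top v\ge\kappa_0\|b_\star\|$. The proof of (1) takes $\kappa_0b_0/16$ as its threshold for $\varepsilon_{\rm sig}=\|b-b_\star\|$.

**Corollary 1 (The Gaussian ERP subclass).** *Consider a Gaussian model satisfying that assumption, with $\varepsilon_{\rm sig}\le\kappa_0b_0/2$ and $k=0$. For every value of $\rho_{\rm bg}$, the learner run with $\eta=0$ satisfies*

$$\ell_W(\hat f)\le C_1\,\frac{d+\log(16/\alpha)}{N}$$

*with probability at least $1-\alpha$. The fast learner needs $n\ge C_0[d+\log(16/\alpha)]$, and the net learner needs only $n\ge C_0\log(16/\alpha)$. The constants depend only on the bounds in that assumption.*

This improvement requires a change of learner. Take the target $\mathsf C_v$ with a frozen source. Then $K-\Sigma_S=\gamma^2e_1e_1^\top$, so the source paper's rule converges to $\operatorname{sign}(x_1)$. By Lemmas 1 and 2, its limiting excess risk is at least $c\rho_{\rm bg}^2/\gamma^3$, whereas ours tends to zero.

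## 6 DISCUSSION AND CONCLUSION

At fixed signal strength and without target labels, the rate (3) is $D/N+\min\{\rho^2+D/n,\eta^2\}$, capped at a constant. The expression in (1) is thus the minimax rate when fourth cumulants are unrestricted. In the Gaussian class for which it was proved, two of its three terms are avoidable.

Covariance prediction still matters for weak Gaussian signals. A sufficiently accurate one lowers the target sample size needed for nontrivial accuracy from $D/\gamma^8$ to $D/\gamma^4$. It stops improving the rate once $\rho^2+D/n$ reaches $D/(N\gamma^4)$.

The results have limits. They assume balanced classes and a linear Bayes boundary, and they do not identify leading constants. For $\eta>0$, the lower bound requires $\gamma\le1/5$ and uses residuals whose shape depends on the label. For $t\ll n\beta^2\ll d$, we attain the rate only in exponential time. We make no empirical claim about real EEG.

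## APPENDIX A: PROOFS

Sections A.2–A.4 prove the lower bound. Section A.5 proves the upper bound and can be read independently of them. Section A.6 derives Proposition 1 and Corollary 1.

### A.1 Notation and Conventions

Put $\sigma=1$ for $\mathsf I_v$ and $\sigma^2=1-\gamma^2$ for $\mathsf C_v$. These targets have regression function $\tanh(\gamma v^\top x/\sigma^2)$ and marginal density $\phi(x)h(v^\top x)$, where

$$h(z)=\frac1\sigma\exp\Big(\frac{z^2}2-\frac{z^2+\gamma^2}{2\sigma^2}\Big)\cosh\frac{\gamma z}{\sigma^2}.\tag{5}$$

In the compensated case, the exponent equals $-\gamma^2(1+z^2)/(2\sigma^2)$, and $\gamma^2/\sigma^2\le1/24$. Since $1\le\cosh x\le e^{|x|}$, in that case

$$h(z)\ge e^{-5/24}>4/5\quad(|z|\le3),\qquad h(z)\le e^{1/2}/\sigma<2\quad(z\in\mathbb R).\tag{6}$$

### A.2 Proof of Lemma 1

**Step 1: Membership.** We have $b=2\beta e_1$, so admissibility gives Assumption 1(c). The Gaussian laws satisfy the remaining conditions directly.

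Consider $\mathsf R_v$. Integration gives $\mathbb E[Z_1\psi(Z_1)]=0.264\ldots$. Since $\|e_v\|\le1/2$, Chebyshev's inequality gives $\mathbb P(|e_v^\top Z|\le1)\ge3/4$. Hence $1\le c_v\le16/3$.

On the support of (4), $|x_1|\le|v^\top x|+|e_v^\top x|\le3$, so $p\ge\frac45\phi$ by (6). As $|\psi|\le1/2$, we obtain $|r_v|\le2/3$. Thus $r_v$ is a valid regression function. It is odd and $p$ is even, so the labels are balanced.

The variable $v^\top Z$ is independent of the component of $Z$ orthogonal to $v$, and $e_v\perp v$. Since $\mathbb E\psi(v^\top Z)=0$, the choice of $c_v$ gives

$$\mathbb E[YU]=\int x\,r_v(x)p(x)\,dx=\gamma v .$$

Also $\mu=0$ and $K=I$, so $\Sigma=\Sigma(v)$ and $s(x)=\gamma v^\top x/(1-\gamma^2)$. Therefore $0\le r_v/s\le\frac54c_v<7$, which is Assumption 1(b).

By (6), each class density is at most $2p\le4\phi$. Projection to a plane and centering by a vector of length at most $1/5$ leave a density of at most $e^{-\|x\|^2/4}$. This gives Assumption 1(a).

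**Step 2: Conflict.** Assume $v\ne v'$, and let $\Pi$ project onto $\operatorname{span}(e_1,v,v')$. By (4) and (5), in each family the regression function times the marginal density has the form

$$\gamma\,(v^\top x)\,\phi(x)\,G(x),$$

where $G\ge0$ everywhere and $G\ge c$ on $\{\|\Pi x\|\le1\}$. Where $v^\top x$ and $v'^\top x$ have opposite signs, a classifier disagrees with one of them. Hence (2) gives

$$\ell_W(f)+\ell_{W'}(f)\ge c\gamma\,\mathbb E\big[\min\{|v^\top Z|,|v'^\top Z|\};\ (v^\top Z)(v'^\top Z)<0,\ \|\Pi Z\|\le1\big].$$

Let $\vartheta\ge\|v-v'\|$ be the angle between $v$ and $v'$. In their plane, the signs differ on two wedges of angle $\vartheta$. Keep the middle half of one wedge and radii in $[1/4,1/2]$. Restrict the third coordinate of $\Pi Z$, if there is one, to $[-1/2,1/2]$. This set has probability at least $c\vartheta$, and the minimum on it is at least $\frac14\sin(\vartheta/4)\ge c\vartheta$. ∎

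### A.3 Proof of Lemma 2

**Step 1: Prediction errors.** For a frozen source,

$$\rho_{\rm bg}\le(1-\gamma^2)^{-1}\gamma^2\operatorname{dist}(v,e_1)\le2\gamma^2\Delta.$$

Under $\mathsf R_v$ we have $\operatorname{cum}_4(q^\top U)=-2\gamma^4(q^\top e_1)^4$, so $\eta_{\rm bg}\le8\gamma^4\Delta$. The other listed errors vanish by construction.

**Step 2: Labeled trials.** Two Gaussians with covariance spectra in $[1/2,1]$ have KL divergence at most $C$ times the sum of their squared mean distance and squared Frobenius covariance distance. Since $\|\Sigma(v)-\Sigma(e_1)\|_F^2\le2\gamma^4\Delta^2$, this gives the labeled Gaussian entries.

For $\mathsf R_v$ the marginal is fixed. Bounding the conditional KL divergence by the $\chi^2$ divergence, and using $|r_{e_1}|\le2/3$ and (6), gives

$$\mathrm{KL}\le\int\frac{(r_v-r_{e_1})^2}{1-r_{e_1}^2}\,p\le C\gamma^2\,\mathbb E\big(c_v\psi(v^\top Z)\mathbf 1\{|e_v^\top Z|\le1\}-c_{e_1}\psi(Z_1)\big)^2 .$$

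The function $\psi$ is bounded and 1-Lipschitz. Moreover, $\mathbb P(|e_v^\top Z|>1)\le\|e_v\|^2\le\Delta^2$, which also gives $|c_v-c_{e_1}|\le C\Delta^2$. The expectation is therefore at most $C\Delta^2$.

**Step 3: Unlabeled Gaussian trials.** Let $h_j$ and $l_j$ be the coefficients of $h$ and $\log h$ in the orthonormal Hermite basis $\mathrm{He}_j/\sqrt{j!}$. Both functions are square integrable under the standard normal law. The Hermite generating function gives

$$\sum_j h_j\,u^j/\sqrt{j!}=\cosh(\gamma u)\,e^{(\sigma^2-1)u^2/2}.$$

Thus $h_j=0$ for odd $j$. For even $j$, it equals $\gamma^j/\sqrt{j!}$ in the isotropic case and $\gamma^j\mathrm{He}_j(1)/\sqrt{j!}$ in the compensated case.

Put $m=2$ in the first case and $m=4$ in the second. We have $\mathrm{He}_2(1)=0$, and Cramér's inequality gives $|\mathrm{He}_j(1)|\le2\sqrt{j!}$. Hence

$$h_j=0\quad(0<j<m),\qquad \sum_{j\ge m}jh_j^2\le C\gamma^{2m}.$$

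By (5), $|(\log h)^{(m)}|\le C\gamma^m$. Therefore

$$\sum_{j\ge m}jl_j^2\le\sum_{j\ge m}\frac{j!}{(j-m)!}\,l_j^2=\mathbb E\big[(\log h)^{(m)}(Z_1)^2\big]\le C\gamma^{2m}.$$

Finally, $0\le1-(v^\top e_1)^j\le j\Delta^2/2$. Hermite orthogonality for correlated normals and Cauchy–Schwarz give

$$\mathrm{KL}=\mathbb E\Big[h(v^\top Z)\log\frac{h(v^\top Z)}{h(Z_1)}\Big]=\sum_{j\ge m}h_jl_j\big(1-(v^\top e_1)^j\big)\le C\gamma^{2m}\Delta^2.\qquad∎$$

### A.4 Proof of Theorem 1

We place exponentially many directions at the largest scale that the data cannot resolve.

**Step 1: Directions.** Put $\theta^2=c_1\mathcal E/\gamma\le c_1$, with $c_1$ a small constant. Let $\Omega$ be a maximal $1/2$-separated subset of the unit ball of $e_1^\perp$ that contains $0$. It is also a $1/2$-cover, so comparing volumes gives $M:=|\Omega|-1\ge2^{d-2}$. Define

$$v_\omega=\sqrt{1-\theta^2\|\omega\|^2}\;e_1+\theta\omega,\qquad\omega\in\Omega .$$

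For small $c_1$ these directions are admissible. They are $\theta/2$-separated and lie within $\sqrt2\theta$ of $e_1$.

**Step 2: Models.** In every case below, $k\gamma^2\theta^2\le c_1D$.

Suppose first that $D/N\ge\rho^2+D/n$, or that $\gamma>1/5$ and $\eta=0$. Then (3) gives $N\gamma^4\theta^2\le Cc_1D$. Use the isotropic models.

Otherwise $\gamma\le1/5$, and (3) gives

$$\gamma^4\theta^2\le4c_1\max\{\rho^2,D/n\},\qquad\gamma^8\theta^2\le2c_1\max\{\eta^2,D/N\}.$$

Use the frozen source if $\rho^2\ge D/n$, and the tracking source otherwise. Use the relabeled target if $\eta^2\ge D/N$, and the compensated target otherwise.

By Lemmas 1 and 2, for small $c_1$ all the resulting models $W_\omega$ lie in $\mathfrak M(\gamma,\beta,\rho,\eta)$. They are Gaussian if $\eta=0$. Let $Q_\omega$ be the joint law of the data and the learner's randomness. Summing the divergences of Lemma 2 over trials gives

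$$\mathrm{KL}(Q_\omega\|Q_0)\le Cc_1D.\tag{7}$$

**Step 3: Testing.** We use a Fano-type argument (compare Birgé, 2005). By Lemma 1, the events $B_\omega=\{\ell_{W_\omega}(\hat f)<c_2\gamma\theta^2\}$ are disjoint for a small constant $c_2$.

Suppose that $Q_\omega(B_\omega)\ge1-\alpha$ for all $\omega$. Then some $\omega\ne0$ has $Q_0(B_\omega)\le\alpha/M$. Data processing and $\alpha\le1/4$ give

$$\mathrm{KL}(Q_\omega\|Q_0)\ge(1-\alpha)\log\frac M\alpha-\log2\ge\frac34\log M+\frac14\log\frac1\alpha .\tag{8}$$

The right side is at least $cD$, which contradicts (7) for small $c_1$. Since $\gamma\theta^2=c_1\mathcal E$, the main claim follows.

**Step 4: Orientation.** Let $k=0$. For $\zeta=\pm1$, take the target $\mathsf I_{\zeta e_1}$ and source classes $\mathcal N(y\zeta\beta e_1,I)$. Both models lie in $\mathfrak M(\gamma,\beta,0,0)$. Their target marginals agree, and their data laws have divergence $2n\beta^2$.

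Their regression functions are opposite, so the two excess risks of any classifier sum to $\mathbb E|r(U)|\ge c\gamma$. The argument of (8) with $M=1$ proves the last claim. ∎

### A.5 Proof of Theorem 2

Every classifier satisfies $\ell_W(f)\le\Lambda\,\mathbb E|s(U)|\le C\gamma$. We may therefore assume $\mathcal E\le c_0\gamma$, for a small constant $c_0<1$ chosen last. Each of the last three terms of (3) is at least $c\gamma D/N$, because $k\le N$ and $\gamma\le\Lambda$. Thus

$$D/N\le C\mathcal E/\gamma\le Cc_0.\tag{9}$$

**Step 1: First and second moments.** By Assumption 1(a), the centered features have sub-Gaussian norm at most $C$ in every direction. For $m$ independent copies of such a vector, with probability at least $1-e^{-t}$, the empirical mean has error at most $C\sqrt{D/m}$ and the empirical covariance has error at most $C(\sqrt{D/m}+D/m)$ (Vershynin, 2018, Chapter 4).

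Since $n\ge C_0t$, Hoeffding's inequality gives at least $n/10$ trials of each class in each source half, except with probability $e^{-t}$. Condition on source labels with this property. Apply the preceding bounds to the target features, the vectors $Y_i(U_i-\mu)$ with $i\le k$, and both classes of the first source half. Except with probability $4e^{-t}$,

$$\begin{aligned}
\|\hat\mu-\mu\|+\|\hat K-K\|&\le C\sqrt{D/N},&\qquad \|a_1\hat v_1-\gamma v\|&\le\epsilon_1,\\
\|\hat\Sigma_S-\Sigma_S\|&\le C\big(\sqrt{D/n}+D/n\big),&\|\hat b-b\|&\le C\sqrt{D/n}.
\end{aligned}\tag{10}$$

The definition of $\rho_{\rm bg}$ gives $\|A_{\rm bg}\Sigma_SA_{\rm bg}^\top-\Sigma\|\le\Lambda\rho$, and hence $\|A_{\rm bg}\|^2\le\Lambda^2(1+\rho)$. If $\rho+\sqrt{D/n}\le1$, then (10) implies

$$\|\hat M-\gamma^2vv^\top\|\le\epsilon_2 .\tag{11}$$

Otherwise (11) holds because $\epsilon_2=\infty$.

**Step 2: Fourth moments.** Condition also on the source features, which fixes $\mathcal U$. Let $\mathcal K$ be the fourth-cumulant tensor of $U$, and put $H=\mathcal K+2\gamma^4v^{\otimes4}$. The polarization inequality bounds $H$ on any four unit vectors by $(4^4/4!)\eta\le11\eta$.

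The vector $V_i$ is centered, has fourth-cumulant tensor $2\mathcal K$, and has $V_i'$ as an independent copy. For unit vectors $u,q$, it follows that

$$\mathbb E[w_i(u)\,q^\top V_i]=-\tfrac12\mathcal K(u,u,u,q)=\gamma^4(u^\top v)^3\,q^\top v-\tfrac12H(u,u,u,q).$$

Let $\xi_i=[w_i(u)]_L\,q^\top V_i$. Sub-Gaussianity gives $\mathbb Ew_i(u)^4\le C$. Since $|w-[w]_L|\le w^2/L$, clipping changes the mean by at most $C/L$. For integers $m\ge2$, Cauchy–Schwarz gives

$$\mathbb E|\xi_i|^m\le L^{m-2}\,\mathbb E\big[w_i(u)^2|q^\top V_i|^m\big]\le m!\,C^mL^{m-2}.$$

Under this moment condition, Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives

$$\Big|\frac1J\sum_i\xi_i-\mathbb E\xi_1\Big|\le C\Big(\sqrt{\frac xJ}+\frac{Lx}J\Big)$$

except with probability $2e^{-x}$.

Take $x=d\log25+t$ and a union bound over $u\in\mathcal U$ and $q$ in a $1/2$-net of size at most $5^d$. The norm of a vector is at most twice its largest inner product with the net. Since $L=\sqrt{J/D}$, except with probability $2e^{-t}$,

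$$\max_{u\in\mathcal U}\big\|\hat g(u)-\gamma^4(u^\top v)^3v\big\|\le\epsilon_4 .\tag{12}$$

The constant $C_\star$ is chosen so that (10)–(12) hold.

Some $u\in\mathcal U$ has $u^\top v\ge\kappa/3$. For the net learner, a net point has $u^\top v\ge7/8$. For the fast learner, (10) gives $\|\hat b-b\|\le\beta/2$, so $\hat b^\top v\ge\kappa\|b\|/2$ and $\|\hat b\|\le3\|b\|/2$.

**Step 3: The radii are valid and small.** For $j\in\{1,2,4\}$,

$$a_j\operatorname{dist}(\hat v_j,v)\le\epsilon_j,\qquad a_j\ge c\gamma^j-\epsilon_j .\tag{13}$$

For $j=1,4$, the first inequality follows by projecting (10) and (12) onto $v^\perp$. For $j=2$ and $a_2>0$, project the equation $a_2\hat v_2=\hat M\hat v_2$ and use (11). The second inequality follows from the triangle inequality for $j=1$, from $a_2\ge v^\top\hat Mv$ for $j=2$, and from the aligned element of $\mathcal U$ for $j=4$.

Separating the cases $\epsilon_j\le c\gamma^j/2$ and $\epsilon_j>c\gamma^j/2$ in (13) gives

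$$\operatorname{dist}(\hat v_j,v)\le\tau_j\le C\epsilon_j/\gamma^j .$$

If $\rho+\sqrt{D/n}>1$, the third term of (3) exceeds $c_0\gamma$ and so is not the minimum. In all cases, therefore, $\min_j\tau_j^2\le C\mathcal E/\gamma$.

**Step 4: Selection.** If the learner keeps $\hat v_{j_\star}$, its error is at most $\tau_{j_\star}$. By the triangle inequality it is also at most $3\tau_{i_\star}$.

If the learner rejects $\hat v_{j_\star}$, then $\tau_{j_\star}\ge\operatorname{dist}(\hat v_{j_\star},v)>\tau_{i_\star}$, and the selected direction has error at most $\tau_{i_\star}$. In both cases,

$$\operatorname{dist}(\tilde v,v)\le3\min_j\tau_j\le C\sqrt{\mathcal E/\gamma}.\tag{14}$$

**Step 5: Orientation.** Choose $\bar v=\pm\tilde v$ with $\bar v^\top v\ge0$. For small $c_0$, we have $\|\bar v-v\|\le\sqrt2\operatorname{dist}(\tilde v,v)\le\kappa/2$. Assumption 1(c) then gives

$$b^\top\bar v\ge b^\top v-\kappa\|b\|/2\ge\beta/2 .$$

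Given the source labels, $\hat b'$ is independent of $\bar v$. A scalar sub-Gaussian bound gives $|\bar v^\top(\hat b'-b)|\le C\sqrt{t/n}\le\beta/4$, except with probability $e^{-t}$. Hence $\hat v=\bar v$. The total failure probability is at most $8e^{-t}<\alpha$.

**Step 6: Excess risk.** Let $u_\star$ and $\hat u$ be the unit vectors along $K^{-1}v$ and $\hat K^{-1}\hat v$. By the Sherman–Morrison formula, $u_\star$ is a positive multiple of $\Sigma^{-1}v$. The spectrum of $K$ lies in $[c,C]$, so (9), (10) and (14) give

$$\varepsilon:=\|\hat u-u_\star\|+\|\hat\mu-\mu\|\le C\sqrt{\mathcal E/\gamma}\le1/2 .$$

Let $(X_1,X_2)$ be orthonormal coordinates of $U-\mu$ in a plane containing $u_\star$ and $\hat u$, with $X_1=u_\star^\top(U-\mu)$. By Assumption 1(a), their density is at most $Ce^{-c\|x\|^2}$. By Assumption 1(b), $r(U)X_1\ge0$ and $|r(U)|\le C\gamma|X_1|$.

If $\hat f(U)r(U)<0$, then

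$$|X_1|\le|\hat u^\top(U-\hat\mu)-X_1|\le\varepsilon(|X_1|+|X_2|+1),$$

so $|X_1|\le2\varepsilon(1+|X_2|)$. Substituting in (2) gives

$$\ell_W(\hat f)\le C\gamma\int e^{-cx_2^2}\int_{|x_1|\le2\varepsilon(1+|x_2|)}|x_1|\,dx_1\,dx_2\le C\gamma\varepsilon^2\le C_1\mathcal E.\qquad∎$$

### A.6 Proofs of Proposition 1 and Corollary 1

**Proposition 1(a).** An Oracle learner can simulate any number of source trials and unlabeled target trials. Theorem 2 with $k=0$ bounds its expected excess risk by $C_1\mathcal E+\alpha$. Letting $n,N\to\infty$ and then $\alpha\to0$ proves the upper bound.

For the lower bound, choose an admissible $v$ with $\|v-e_1\|=c\min\{1,\rho/\gamma^2,\eta/\gamma^4\}$. Pair the frozen source with each of $\mathsf C_{e_1}$ and $\mathsf R_v$. By Lemmas 1 and 2, both models belong to the class. They have the same Oracle information, so the learner's output has the same law under both. By Lemma 1, one of its two expected excess risks is at least $c\gamma\|v-e_1\|^2$. ∎

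**Proposition 1(b).** Fix $v$ with $v^\top e_1=\max\{\kappa,\sqrt3/2\}$, and take the source covariance $\Sigma(v)$. The model with target $\mathsf C_{e_1}$ is Gaussian, and the model with target $\mathsf R_v$ has $\rho_{\rm bg}=0$. Both satisfy Assumption 1, and their Oracle information agrees. The conflict bound of Lemma 1 involves only the targets, so it gives the claim. ∎

**Corollary 1.** Since $\varepsilon_{\rm sig}\le\kappa_0\|b_\star\|/2$, we have $b^\top v\ge\kappa_0\|b_\star\|/2$ and $\|b\|\le3\|b_\star\|/2$. Assumption 1 therefore holds with $\kappa=\kappa_0/3$, $\beta=\min\{1,\kappa_0b_0/2\}$ and a fixed $\Lambda$. The model is Gaussian, so $\eta_{\rm bg}=0$. Theorem 2 with $\rho=\infty$ and $\eta=0$ gives $\ell_W(\hat f)\le C_1D/(N\gamma^7)$, and $\gamma$ is bounded below. ∎
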